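# Learning the Weights and the Regularization of an Entropic Wasserstein Forecast Combination

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show how to learn the weights and the regularization strength $\gamma$ of an entropy regularized Wasserstein barycenter of $N$ forecasts on $\mathbb R^d$. The forecasts may change arbitrarily over $T$ periods, and one outcome is observed per period. We assume that forecasts and outcomes have fourth moments at most $R^4$ and that $\gamma\le 2R^2/d$. First, we give a multiplicative update driven by the dual potentials of the barycenter. If the true predictive law is a barycenter with fixed weights, the expected cumulative log score is within $15(R^2/\gamma)\sqrt{T\log N}$ of that of the truth. Otherwise an explicit approximation term is added. Second, for Gaussian or bounded forecasts and outcomes that satisfy a Poincaré inequality, another update has a learning cost of order $(R^2/\gamma)^2N\log^3T$. Third, both bounds persist, up to constants and a logarithmic term, when $\gamma$ is only known to lie in an interval. Lastly, the first bound is minimax optimal up to a constant when $d\ge2$, $\gamma$ is small and $(R^2/\gamma)^2\log N\le T\le\sqrt N$, and maximizing the likelihood over the weights is NP-hard in the worst case.

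Key words: Density forecasting, combination weights, Wasserstein barycenter, entropy regularization, online learning, minimax rates.

JEL codes: C53, C14

## 1 Introduction

This paper asks how much weight each forecaster should receive when density forecasts are combined through an entropy regularized Wasserstein barycenter. Cumings-Menon and Shin (2020) brought this rule to forecasting as a multivariate relative of quantile averaging, with a parameter $\gamma$ that adjusts its dispersion. They kept the weights equal and left open the problem of choosing the weights and $\gamma$ together from data.

The problem has three obstacles. The barycenter is defined only implicitly. Its log density is not concave in the weights. The forecasts and the true law also change from period to period, and we see only one draw from each true law, so we cannot estimate its distance to any forecast.

We solve the problem without maximizing a likelihood over the weights. Computing a barycenter produces one dual potential for each forecaster, and we reward that forecaster with the value of its potential at the realized outcome. Suppose that all fourth moments are at most $R^4$ and that the truth is a barycenter with unknown fixed weights. Then this rule loses at most $15(R^2/\gamma)\sqrt{T\log N}$ in expected cumulative log score. The bound needs no stationarity, smoothness or normality, and it extends to other true laws at the price of an approximation term. For $d\ge2$, small $\gamma$ and many forecasters, no method improves it by more than a constant factor, in the range of horizons given in Theorem 4. To our knowledge these are the first log score guarantees for learning the weights of a Wasserstein barycenter.

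Section 2 sets up the problem and reviews existing ways to choose weights. Section 3 gives the guarantees for a fixed $\gamma$, and Section 4 learns $\gamma$ as well. Section 5 proves the statistical and computational limits. Section 6 concludes.

## 2 Weighted barycenters for density forecast combination

In period $t=1,\dots,T$, each of $N\ge2$ forecasters reports a probability measure $p_{it}$ on $\mathbb R^d$. The reports may depend on the past in any way. We announce a density $q_t$, and then $y_t$ is realized. Let $\nu_t$ be the law of $y_t$ given all reports up to $t$ and all earlier outcomes. Our loss is

$$L_T=E\sum_{t=1}^T KL(\nu_t\|q_t),\tag{1}$$

the expected amount by which our cumulative log score falls short of that of the truth.

**Assumption 1:** *Almost surely, $\int|x|^4dp_{it}\le R^4$ and $\int|y|^4d\nu_t\le R^4$ for all $i$ and $t$.*

We take $R$ and $T$ as known. Trends are allowed, since one can first subtract from the forecasts and the outcome any vector known at the start of the period.

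Let $\mathcal S$ be the simplex of weight vectors and $\mathcal P$ the set of laws with finite second moment. Given a discrepancy $D$ and weights $\lambda\in\mathcal S$, the combined forecast is

$$\arg\min_{q\in\mathcal P}\sum_{i=1}^N\lambda_iD(p_{it},q).\tag{2}$$

### 2.1 Linear pools and quantile averaging

When $D$ is the squared $L^2$ distance between densities, (2) is the linear pool. Its log score is concave in $\lambda$ and can be maximized directly (Geweke and Amisano, 2011). Learning its weights sequentially is the portfolio problem of Cover (1991). The logarithmic pool also has a concave log score (Neyman and Roughgarden, 2023).

When $d=1$ and $D$ is the squared Wasserstein distance $W_2^2$, (2) averages quantiles. The quantile loss is then convex in $\lambda$, which Berrisch and Ziel (2023) use to learn the weights. This does not control the log score, and the linearity behind it is lost under regularization or when $d>1$.

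### 2.2 Wasserstein barycentric coordinates

Bonneel et al. (2016) fit barycentric weights to a fully observed histogram by descending a non-convex objective. Werenski et al. (2022) recover the weights of an unregularized barycenter from a quadratic program, at rates that require smoothness and deteriorate with $d$. Mallery et al. (2025) obtain dimension-free rates for related entropic barycenters with bounded or strongly log-concave inputs. These methods hold the inputs fixed and need either the target law or a large sample from it. A forecaster has neither.

### 2.3 The regularized barycenter and its potentials

Let $\Omega(p,r)$ be the set of couplings of $p$ and $r$, and write $I(\tau)=KL(\tau\|p\otimes r)$. Let $H(r)$ be the differential entropy, equal to $-\infty$ if $r$ has no density. For $\gamma>0$ we use

$$D_\gamma(p,r)=\inf_{\tau\in\Omega(p,r)}\left\{E_\tau|X-Y|^2+\gamma I(\tau)\right\}-\gamma H(r).\tag{3}$$

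This differs from the squared regularized distance of Cumings-Menon and Shin (2020) by $\gamma H(p)$, which does not affect (2). Form (3) also admits discrete forecasts. We write $F_t^{\lambda,\gamma}(r)=\sum_i\lambda_iD_\gamma(p_{it},r)$ and denote its unique minimizer by $q_t^{\lambda,\gamma}$.

Fix a period, and let $q$ be the barycenter for positive weights $w$. The optimal coupling $\varphi_i$ of $p_i$ and $q$ has conditional laws

$$\varphi_i(dx\mid y)=\exp\{(2x\cdot y-\chi_i(x)-\psi_i(y))/\gamma\}\,p_i(dx),\tag{4}$$

where we normalize $\int\psi_i\,dq=0$. The first-order condition for $q$ is

$$\gamma\log q(y)=\bar\psi(y)-|y|^2+\text{constant},\qquad \bar\psi=\sum_iw_i\psi_i.\tag{5}$$

This system is well known (Benamou et al., 2015; Janati et al., 2020; Chizat, 2023). The Appendix derives it under second moments alone. We call $\psi_i$ the *potential* of forecaster $i$. Up to a constant, $(\bar\psi-\psi_i)/\gamma$ is the logarithm of a scaling function in the usual iterative fitting algorithm, so the potentials come with the barycenter. We treat both as computed exactly.

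Our proposal rests on the following inequality. For every $\nu\in\mathcal P$ with finite entropy,

$$\gamma KL(\nu\|q)+D_\gamma(p_i,q)-D_\gamma(p_i,\nu)\le E_\nu\left[\psi_i(Y)-\bar\psi(Y)\right].\tag{6}$$

A single draw from $\nu$ estimates the right side without bias. Suppose that $\nu$ is the barycenter for $\lambda$, and average (6) with weights $\lambda$. The $\lambda$-average of the expected potentials then exceeds their $w$-average by at least $\gamma KL(\nu\|q)$. The potentials therefore point toward the true weights from any $w$, however distant.

## 3 Analytical results: Learning the weights from the potentials

Throughout, $0<\gamma\le\bar\gamma:=2R^2/d$ and $B:=R^2/\gamma$. Every barycenter has second moment at least $d\gamma/2$, so one with $\gamma>\bar\gamma$ could not be the truth under Assumption 1. The letters $c$ and $C$ denote positive absolute constants. We measure how far the truth is from a given barycenter by

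$$\Delta_t(\lambda,\gamma)=\frac{F_t^{\lambda,\gamma}(\nu_t)-\min F_t^{\lambda,\gamma}}{\gamma},\qquad A_T(\lambda,\gamma)=E\sum_{t=1}^T\Delta_t(\lambda,\gamma).$$

Thus $\Delta_t(\lambda,\gamma)=0$ exactly when $\nu_t=q_t^{\lambda,\gamma}$.

Our first rule starts from equal weights. In period $t$ it announces $q_t=q_t^{w_t,\gamma}$, whose potentials are $\psi_{it}$, and then sets

$$w_{i,t+1}\propto w_{it}\Big(1+\eta\big[\psi_{it}(y_t)-\min_j\psi_{jt}(y_t)\big]\Big),\qquad \eta=\frac1{7R^2}\sqrt{\frac{\log N}{T}}.\tag{7}$$

**Theorem 1:** *Under Assumption 1, rule (7) satisfies, for every $\lambda\in\mathcal S$,*

$$L_T\le A_T(\lambda,\gamma)+15B\sqrt{T\log N}.$$

The Appendix proves a slightly stronger statement. The difficulty is that the potentials are unbounded, and we have no uniform bound on their variance under $\nu_t$. The proof shows that (6) becomes an equality when $\psi_i$ is replaced by a smaller function whose positive part is controlled by fourth moments. That function depends on the unknown $\nu_t$. Because the factor in (7) is increasing in the reward, the rule never needs to compute it.

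**Remark 1 (on misspecification).** The term $A_T$ is in general larger than the loss of the comparison barycenter, so Theorem 1 is not a regret bound for arbitrary outcomes. The next result bounds the difference.

**Proposition 1:** *Under Assumption 1, with $q^*=q_t^{\lambda,\gamma}$,*

$$KL(\nu_t\|q^*)\le\Delta_t(\lambda,\gamma)\le KL(\nu_t\|q^*)+\frac{10R}{\gamma}W_2(\nu_t,q^*).$$

*If $q^*$ is Gaussian and the largest eigenvalue of its covariance is $\sigma^2$, then also $\Delta_t(\lambda,\gamma)\le(2\sigma^2/\gamma)KL(\nu_t\|q^*)$.*

**Simple example.** Suppose that each $p_i$ is the translate by $\mu_i$ of one centered law $p$, and let $\bar\mu=\sum_iw_i\mu_i$. Then $q=p*N(\bar\mu,\gamma I/2)$ and

$$\psi_i(y)-\bar\psi(y)=2(\mu_i-\bar\mu)\cdot(y-\bar\mu).$$

Whatever the shape of $p$, a forecaster gains weight when the outcome falls on its side of the consensus.

Now take $d=1$, $N=2$, $\mu_1=0$ and $\mu_2=1$, and let the true weights be $(1,0)$. Let $p$ have two atoms a unit apart, with mass $3/4$ on the right one. As $\gamma\to0$, $\gamma$ times the expected log score converges uniformly to

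$$-\tfrac34\min\{w_2,1-w_2\}^2-\tfrac14w_2^2.$$

For small $\gamma$ the likelihood thus has a false local maximum near $w_2=3/4$, even with unlimited data. In contrast, $E[\psi_1(Y)-\psi_2(Y)]=2w_2$ favors the correct forecaster at every $w_2>0$.

When $T$ is large relative to $N$, one would like a loss that grows only logarithmically. We obtain one under more regularity.

**Assumption 2:** *Each $p_{it}$ is Gaussian or is supported in $\{|x|\le R\}$. Each $\nu_t$ satisfies the Poincaré inequality $\mathrm{Var}_{\nu_t}f\le R^2E_{\nu_t}|\nabla f|^2$ for locally Lipschitz $f\in L^2(\nu_t)$.*

This follows from Assumption 1 when the forecasts and the true laws are Gaussian. The second rule turns the potentials into artificial likelihoods,

$$\ell_{it}=1+\eta\,[\psi_{it}(y_t)-\bar\psi_t(y_t)]\,\mathbf 1\{|y_t|\le R(1+2\log T)\},\qquad \eta=\frac{1}{1500R^2(B+\log^2T)},$$

and passes them to Cover's rule for the linear pool:

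$$w_{t}=\frac{\int_{\mathcal S}\lambda\prod_{s<t}(\lambda\cdot\ell_s)\,d\lambda}{\int_{\mathcal S}\prod_{s<t}(\lambda\cdot\ell_s)\,d\lambda}.\tag{8}$$

Each period requires one barycenter and the mean of one log-concave density.

**Theorem 2:** *Under Assumptions 1 and 2, with $T\ge3$, rule (8) satisfies, for every $\lambda\in\mathcal S$,*

$$L_T\le2A_T(\lambda,\gamma)+CB(B+\log^2T)\,N\log T.$$

The proof shows that the slack in (6) controls the gradients of the potentials. Through the Poincaré inequality, it then also controls their variance.

**Remark 2 (on earlier ideas).** Update (7) has the form of the Prod algorithm of Cesa-Bianchi et al. (2007). Kakade et al. (2011) replace a non-convex loss by a monotone signal in generalized linear models, and Bärmann et al. (2017) learn a linear objective online from its observed optimizers. Chernov and Vovk (2009) let each expert judge the learner by its own loss. Bousquet et al. (2019) seek a law that is as close to every candidate as the truth is. The growth of $F$ in Kullback-Leibler divergence, which is the lower bound in Proposition 1, appears for compact domains in Chizat (2023). What we add is the use of barycentric potentials as single-draw rewards, the bounds on their size and variance, and the matching lower bound.

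## 4 On choosing the weights and the regularization together

Since $\gamma$ is a scalar, the predictive likelihood used by Cumings-Menon and Shin (2020) can be searched over a grid. Fix $\underline\gamma\in(0,\bar\gamma]$ and $\delta\in(0,1]$. Consider the values $\gamma_k=\bar\gamma(1+\delta)^{-k}$, $k\ge0$, that are at least $\underline\gamma$. Their number is $K\le1+2\delta^{-1}\log(\bar\gamma/\underline\gamma)$.

Run one copy of the weight rule at each $\gamma_k$, let $q_t^k$ be its forecast, and announce

$$q_t=\sum_kv_{kt}\,q_t^k,\qquad v_{kt}\propto\prod_{s<t}q_s^k(y_s).\tag{9}$$

**Theorem 3:** *Let Assumption 1 hold. For every $\lambda\in\mathcal S$ and every $\gamma\in[\underline\gamma,\bar\gamma]$, with $B=R^2/\gamma$, the forecasts (9) satisfy the following.*

*(a) With rule (7) and $\delta=T^{-1/2}$,*

$$L_T\le A_T(\lambda,\gamma)+19B\sqrt{T\log N}+\log K.$$

*(b) With rule (8) and $\delta=1/T$, under Assumption 2 and for $T\ge3$,*

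$$L_T\le2A_T(\lambda,\gamma)+CB(B+\log^2T)\,N\log T+\log K.$$

**Remark 3 (on reporting one barycenter).** Forecast (9) is a mixture of barycenters. To report a single pair of weights and regularization, choose the copy $\hat q_t$ closest to $q_t$ in the Hellinger distance $d_H(p,r)=\|\sqrt p-\sqrt r\|_2$. For every $k$, the triangle inequality gives

$$d_H(\hat q_t,\nu_t)\le d_H(q_t^k,\nu_t)+2d_H(q_t,\nu_t).$$

We have $d_H^2\le KL$, and the proof of Theorem 3 provides a copy $k$ that obeys the same bound as the mixture. Hence $E\sum_td_H^2(\hat q_t,\nu_t)$ is at most nine times that bound.

## 5 Statistical and computational limits

Let $L_T^*$ be the minimax value of (1) for given $N,T,d,R$ and $\gamma$. The supremum is over environments that satisfy Assumption 1 and have $\nu_t=q_t^{\lambda,\gamma}$ for some fixed $\lambda$. The infimum is over all forecasting methods. These may know $\gamma$, use unlimited computation and announce any density.

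**Theorem 4:** *Let $d\ge2$, $B\ge3200d$ and $T\ge B^2$. Then*

$$c\min\{N,\;B\sqrt T\}\le L_T^*\le C\min\{N\log T,\;B\sqrt{T\log N}\}.$$

*If in addition $B^2\log N\le T\le\sqrt N$, then*

$$cB\sqrt{T\log N}\le L_T^*\le15B\sqrt{T\log N}.$$

In the second regime, rule (7) is optimal in $T$, $N$, $R$ and $\gamma$ at once. The theorem also gives regularization a statistical role. With many multivariate forecasts, no method can guarantee a small average loss until $T$ exceeds a multiple of $(R^4/\gamma^2)\log N$, and this horizon diverges as $\gamma\to0$. The proof uses forecasts for which a change of order $1/B$ in the weights moves a fixed share of the barycenter's mass between distant modes.

The obvious alternative to our rules is to maximize the likelihood over the weights. This is intractable in the worst case, even for univariate Gaussian forecasts.

**Proposition 2:** *Let $d=1$ and $T\le3N^2$, and let the forecasts be Gaussian with integer means and standard deviations of size at most $2N^6$. For each fixed $\gamma\in(0,1]$, it is NP-hard to approximate*

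$$\max_{\lambda\in\mathcal S}\sum_t\log q_t^{\lambda,\gamma}(y_t)$$

*to within $N^{-9}$. The same holds for the supremum over both $\lambda$ and $\gamma\in(0,1]$.*

## 6 Concluding remarks

The dual potentials of a regularized barycenter suffice to learn its weights from one outcome per period. Under a fourth moment bound they yield a rule whose cost is logarithmic in the number of forecasters, and a likelihood search over $\gamma$ can be added at little further loss.

Our lower bound requires $d\ge2$, so the best dependence on $\gamma$ for univariate forecasts remains open. We also do not know whether the factor $B^2$ in Theorem 2 is needed for a computationally efficient rule. The constants have not been optimized, and performance in short macroeconomic samples is an empirical question that we have not studied.

## Appendix

We use the following standard result on entropic transport.

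**Lemma 1 (Nutz, 2021, Theorem 4.2):** *For $p,r\in\mathcal P$, the infimum in (3) is attained by a unique coupling. Its density with respect to $p\otimes r$ is $\exp\{(2x\cdot y-\chi(x)-\psi(y))/\gamma\}$, where $\chi\in L^1(p)$ and $\psi\in L^1(r)$ are unique up to an additive constant. Conversely, a coupling with a density of this form is optimal.*

Put $M(p,r)=\sup_{\tau\in\Omega(p,r)}\{2E_\tau X\cdot Y-\gamma I(\tau)\}$, so that

$$D_\gamma(p,r)=E_p|X|^2+E_r|Y|^2-M(p,r)-\gamma H(r).\tag{A.1}$$

In Lemmas 2–4 we fix inputs $p_i\in\mathcal P$ with means $\mu_i$, any $\gamma>0$, and positive weights $w$. We write $F^w=\sum_iw_iD_\gamma(p_i,\cdot)$. Forecasters with zero weight are dropped whenever these lemmas are applied.

A *solution* is a density $q\in\mathcal P$, together with finite functions $\psi_i$ of $q$-mean zero and functions $\chi_i\in L^1(p_i)$, such that:

- (4) is a probability measure for every $y$;
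- $\varphi_i=\varphi_i(dx\mid y)q(dy)$ has first marginal $p_i$;
- (5) holds.

The first two conditions say that

$$\psi_i(y)=\gamma\log\int e^{(2x\cdot y-\chi_i(x))/\gamma}p_i(dx),\qquad\chi_i(x)=\gamma\log\int e^{(2x\cdot y-\psi_i(y))/\gamma}q(dy).\tag{A.2}$$

The second equality holds $p_i$-a.e., and we use it to define $\chi_i$ everywhere. Both functions are convex. Moreover $\psi_i$ is smooth, its gradient is twice the mean of $\varphi_i(\cdot\mid y)$, and its Hessian is $4/\gamma$ times the covariance. Lemma 1 gives $M(p_i,q)=\int\chi_i\,dp_i$. With $\mu_q$ the mean of $q$, Jensen's inequality in (A.2) yields

$$\chi_i(x)\ge2x\cdot\mu_q,\qquad\psi_i(y)\ge2\mu_i\cdot y-M(p_i,q).\tag{A.3}$$

**Lemma 2:** *A solution exists.*

Proof: Let $\rho_i$ be the law of $(X,X+Z)$, where $X\sim p_i$ and $Z\sim N(0,\gamma I/2)$ are independent. For $r\in\mathcal P$,

$$D_\gamma(p_i,r)=\gamma\inf_{\tau\in\Omega(p_i,r)}KL(\tau\|\rho_i)-\tfrac{d\gamma}2\log(\pi\gamma).$$

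Minimize $\sum_iw_iKL(\varphi_i\|\rho_i)$ over tuples with first marginals $p_i$ and a common second marginal. This set is weakly closed, and the tuple $p_i\otimes N(0,I)$ has finite value. Sublevel sets of relative entropy are weakly compact, so a minimizer exists. Finite relative entropy forces $E|X-Y|^2<\infty$. Hence the common marginal $q$ lies in $\mathcal P$ and has finite entropy, and Lemma 1 supplies $\chi_i$ and $\psi_i$.

Suppose that $q$ vanishes on a bounded set $G$ of positive measure. Replacing each $\varphi_i$ by $(1-s)\varphi_i+s\,p_i\otimes\mathrm{Unif}(G)$ changes the objective by $s\log s+O(s)$, which is negative for small $s$. So $q>0$ a.e.

Next, let $g$ be bounded with $\int g\,dq=0$, and let it vanish outside a set on which $y$, $\log q$ and all $\psi_i$ are bounded. Let $p_i'$ be $p_i$ conditioned on a set of positive probability on which $x$ and $\chi_i$ are bounded. The measures $\varphi_i+s\,p_i'\otimes(gq)$ are feasible for small $|s|$. The function $\gamma\log(d\varphi_i/d\rho_i)$ is the sum of a function of $x$ and $|y|^2-\psi_i(y)+\gamma\log q(y)$. Differentiating at $s=0$ therefore gives

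$$\int\left(|y|^2-\bar\psi+\gamma\log q\right)g\,dq=0.$$

This proves (5) a.e. The first equality in (A.2) also holds a.e. Its right side is convex and a.e. finite, hence finite everywhere. We choose the versions of $\psi_i$ and $q$ for which both equalities hold at every $y$. □

**Lemma 3:** *Take any solution and put $u(y)=-\gamma\log\{(\pi\gamma)^{d/2}q(y)\}$. Then*

$$\tfrac14|\nabla u|^2\le u\le|y|^2-\bar\psi.\tag{A.4}$$

*Let $\nu\in\mathcal P$ have finite entropy, let $\tau_i$ be the optimal coupling of $p_i$ and $\nu$, and let $\bar x_i(y)$ be the mean of $\tau_i(\cdot\mid y)$. Define*

$$k_i(y)=\gamma KL\big(\tau_i(\cdot\mid y)\,\|\,\varphi_i(\cdot\mid y)\big),\qquad b_i=\psi_i-k_i.$$

*Then*

$$E_\nu[b_i-\bar\psi]=\gamma KL(\nu\|q)+D_\gamma(p_i,q)-D_\gamma(p_i,\nu),\tag{A.5}$$

$$b_i(y)\le\min\{\psi_i(y),\;2\bar x_i(y)\cdot(y-\mu_q)\}\quad\nu\text{-a.e.},\tag{A.6}$$

$$F^w(\nu)-F^w(q)=\gamma KL(\nu\|q)+\sum_iw_iE_\nu k_i.\tag{A.7}$$

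*In particular, (6) holds and $q$ is the unique minimizer of $F^w$.*

Proof: By (5) and the convexity of $\bar\psi$,

$$q(y+z)\ge q(y)\exp\{z\cdot\nabla\log q(y)-|z|^2/\gamma\}.$$

Integrating over $z$ gives the first inequality in (A.4). Integrating (5) against $q$ shows that its constant is $c_q=E_q|Y|^2-\gamma H(q)$. Since $KL(q\|N(0,\gamma I/2))\ge0$, we have $c_q\ge-\frac{d\gamma}2\log(\pi\gamma)$, which gives the second inequality. Thus $\bar\psi\le|y|^2$, and with (A.3) every $\psi_i$ is $\nu$-integrable.

Substituting (4) in the definition of $k_i$ gives

$$b_i(y)=\int\{2x\cdot y-\chi_i(x)\}\,\tau_i(dx\mid y)-\gamma KL(\tau_i(\cdot\mid y)\|p_i).$$

Dropping the last term and using (A.3) gives the second bound in (A.6). The first is $k_i\ge0$. Integrating the same formula gives

$$E_\nu b_i=M(p_i,\nu)-M(p_i,q).\tag{A.8}$$

By (A.1) and (5), respectively,

$$D_\gamma(p_i,q)-D_\gamma(p_i,\nu)=c_q-E_\nu|Y|^2+\gamma H(\nu)+E_\nu b_i,$$

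$$\gamma KL(\nu\|q)=-\gamma H(\nu)-E_\nu\bar\psi+E_\nu|Y|^2-c_q.$$

Their sum is (A.5), and averaging (A.5) with weights $w$ gives (A.7). Finally, laws with entropy $-\infty$ have $F^w=\infty$. □

**Lemma 4:** *The barycenter satisfies $E_q|Y|^2\ge d\gamma/2$. If the inputs have second moments at most $R^2$ and $\gamma\le\bar\gamma$, then:*

*(a) $|\mu_q|\le R$, $E_q|Y|^2\le4R^2$, $|M(p_i,q)|\le4R^2$ and $\sum_iw_iE_{\varphi_i}|X-Y|^2\le3R^2$;*

*(b) $\psi_i(y)\ge-2R|y|-4R^2$ and $\bar\psi(y)\le|y|^2$;*

*(c) $0\le u(y)\le(|y|+2R)^2$ and $|\nabla\bar\psi(y)|\le4|y|+4R$.*

Proof: Translating $Y$ in all the couplings changes neither $I$ nor $H$. Multiplying $Y$ by $s>0$ leaves $I$ unchanged and adds $d\log s$ to $H$. The first-order conditions for these two variations are

$$\mu_q=\sum_iw_i\mu_i,\qquad E_q|Y|^2=\sum_iw_iE_{\varphi_i}X\cdot Y+d\gamma/2.$$

Comparison with the product coupling gives $2E_{\varphi_i}X\cdot Y\ge M(p_i,q)\ge2\mu_i\cdot\mu_q$. This proves the first claim.

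Next, $\|Y\|_2^2\le R\|Y\|_2+R^2$, so $\|Y\|_2\le2R$ and $|M(p_i,q)|\le4R^2$. The average transport cost equals $\sum_iw_iE_{p_i}|X|^2-E_q|Y|^2+d\gamma$, which is at most $3R^2$. Parts (b) and (c) follow from (a), (A.3), (A.4) and $\nabla\bar\psi=2y-\nabla u$. □

We now prove Theorem 1 in a form that holds for each forecaster separately.

**Theorem 1 (general form):** *If Assumption 1 holds and each $\nu_t$ has finite entropy a.s., then under rule (7), for every $i$,*

$$E\sum_t\big[\gamma KL(\nu_t\|q_t)+D_\gamma(p_{it},q_t)-D_\gamma(p_{it},\nu_t)\big]\le15R^2\sqrt{T\log N}.$$

The version in the text is trivial when $A_T=\infty$. Otherwise the entropies are finite, and it follows by averaging with weights $\lambda$ and using $F_t^{\lambda,\gamma}(q_t)\ge\min F_t^{\lambda,\gamma}$.

Proof: Let $s_{it}=\psi_{it}(y_t)-\min_j\psi_{jt}(y_t)\ge0$ and $\bar s_t=\sum_iw_{it}s_{it}$. Since $w_{i1}=1/N$ and $w_{i,T+1}\le1$,

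$$\sum_t\log(1+\eta s_{it})\le\log N+\sum_t\log(1+\eta\bar s_t)\le\log N+\eta\sum_t\bar s_t.$$

Apply Lemma 3 to $q_t$ and $\nu_t$, and set $z_t=b_{it}(y_t)-\min_j\psi_{jt}(y_t)$. By (A.6) we have $z_t^+\le s_{it}$, so

$$\log(1+\eta s_{it})\ge\log(1+\eta z_t^+)\ge\eta z_t-\tfrac12\eta^2(z_t^+)^2.$$

By (A.6) and Lemma 4,

$$z_t^+\le2|\bar x_{it}(y_t)|\,(|y_t|+R)+2R|y_t|+4R^2.$$

The function $\bar x_{it}$ is a conditional mean of a variable with law $p_{it}$, so its $L^4(\nu_t)$ norm is at most $R$. By Hölder's inequality, the $L^2(\nu_t)$ norm of $z_t^+$ is at most $10R^2$.

Finally, $z_t-\bar s_t=(b_{it}-\bar\psi_t)(y_t)$, which is integrable by (A.6), (A.8) and Lemma 4. Therefore

$$E\sum_t(b_{it}-\bar\psi_t)(y_t)\le\frac{\log N}\eta+50\eta R^4T\le15R^2\sqrt{T\log N},$$

and (A.5) completes the proof. □

**Proof of Proposition 1:** We may assume that $\nu=\nu_t$ has finite entropy, since otherwise $\Delta_t$ and the divergence are both infinite. Apply Lemma 3 with $w=\lambda$ and $q=q^*$. The lower bound follows from (A.7).

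Let $(Y,Y')$ be a $W_2$-optimal coupling of $q^*$ and $\nu$. Given $Y$, draw $X_i$ from $\varphi_i(\cdot\mid Y)$ independently of $Y'$. By data processing, $X_i$ has no more mutual information with $Y'$ than with $Y$. Hence

$$M(p_i,\nu)-M(p_i,q^*)\ge2E\,X_i\cdot(Y'-Y)=E\,\nabla\psi_i(Y)\cdot(Y'-Y).$$

Combining this with (A.7), (A.8) and $E\bar\psi(Y)=0$ gives

$$\gamma\Delta_t-\gamma KL(\nu\|q^*)\le E\big[\bar\psi(Y')-\bar\psi(Y)-\nabla\bar\psi(Y)\cdot(Y'-Y)\big].$$

By convexity, the right side is at most $(\|\nabla\bar\psi(Y')\|_2+\|\nabla\bar\psi(Y)\|_2)\,W_2(\nu,q^*)$. The first norm is at most $8R$ by Lemma 4(c). The second is at most $2R$, because $\nabla\psi_i(Y)=2E[X_i\mid Y]$.

If $q^*$ is Gaussian, (5) gives $0\preceq\nabla^2\bar\psi\preceq(2-\gamma/\sigma^2)I$. The right side is then at most $(1-\gamma/(2\sigma^2))W_2^2(\nu,q^*)$. The inequality $W_2^2(\nu,q^*)\le2\sigma^2KL(\nu\|q^*)$ of Talagrand (1996) finishes the proof. □

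**Proof of Theorem 2:** Assume $A_T<\infty$, and note that $B\ge1/2$. Let

$$G=\{|y|\le R(1+2\log T)\},\qquad\Lambda=R^2(3+2\log T)^2\le25R^2\log^2T.$$

Lemma 4(b) gives $\psi_i-\bar\psi\ge-\Lambda$ on $G$. So $\ell_{it}\ge1/2$, and the weights (8) are positive.

Fix a period and omit $t$. Expectations in Steps 1 and 2 are under $\nu$. Unstarred objects belong to our forecast $q$, and starred ones to $q^*=q^{\lambda,\gamma}$. Define $h=\sum_i\lambda_i\psi_i-\bar\psi$ and

$$P=\gamma KL(\nu\|q)+\sum_i\lambda_iEk_i+\big[F^\lambda(q)-F^\lambda(q^*)\big],\qquad Q=\gamma KL(\nu\|q^*)+\sum_i\lambda_iEk_i^*.$$

All the summands are nonnegative. By (A.7), $Q=\gamma\Delta$, and by (A.5), $Eh=P-Q$.

*Step 1: conditional concentration.* Each $\varphi_i(\cdot\mid y)$ has covariance at most $R^2I$. This is immediate for bounded $p_i$. For Gaussian $p_i$, the conditional law has a log-concave density with respect to $p_i$, so its covariance is at most that of $p_i$ (Brascamp and Lieb, 1976). Chewi and Pooladian (2023) use this inequality in the same way.

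It follows that $\nabla^2\psi_i\preceq4BI$. Expanding $\psi_i$ around $Y\sim q$ and averaging gives

$$\psi_i(y)\le2R(|y|+2R)+2B(|y|+2R)^2\le4B(|y|+2R)^2.$$

With Lemma 4(b), $|h|\le6B(|y|+2R)^2$, and so $\|h\|_{L^2(\nu)}\le54BR^2$.

Every exponential tilt of $\varphi_i(\cdot\mid y)$ equals $\varphi_i(\cdot\mid y')$ for some $y'$. The centered log moment generating function of $\varphi_i(\cdot\mid y)$ at $\theta$ is therefore at most $R^2|\theta|^2/2$. The variational formula for relative entropy then gives $|2\bar x_i-\nabla\psi_i|^2\le8Bk_i$. The same bound holds for $\psi_i^*$ and $k_i^*$, with the same $\bar x_i$. For $g=\sum_i\lambda_i(\psi_i-\psi_i^*)$, the Poincaré inequality yields

$$\mathrm{Var}\,g\le R^2\sum_i\lambda_iE|\nabla\psi_i-\nabla\psi_i^*|^2\le16BR^2(P+Q).$$

*Step 2: the second moment of $h$.* Put $v=\gamma\log(q^*/q)=u-u^*$. By (5),

$$h=(g-Eg)+v+(Eh-Ev).$$

Lemma 4(c) gives $|v|\le(|y|+2R)^2$, and $Ev=\gamma KL(\nu\|q)-\gamma KL(\nu\|q^*)$. Thus $|Eh-Ev|$ is at most $2(P+Q)$ and also at most $72BR^2$. Its square is at most $144BR^2(P+Q)$.

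Write $v=\gamma(a-a^*)$ with $a=\log(\nu/q)$ and $a^*=\log(\nu/q^*)$, and let $L=\Lambda/\gamma$. On $G$ we have $|a-a^*|\le L$, so

$$|a-a^*|\le\min\{|a|,L\}+\min\{|a^*|,L\}.$$

For every real $a$,

$$\min\{|a|,L\}^2\le(2+L)(e^{-a}-1+a).$$

Indeed, $e^{-a}-1+a$ is at least $a^2/2$ for $a\le0$, and it is increasing and at least $a^2/(2+a)$ for $a\ge0$. Since $E(e^{-a}-1+a)\le KL(\nu\|q)$, and likewise for $a^*$,

$$E[v^2\mathbf 1_G]\le2(2\gamma+\Lambda)(P+Q)\le3\Lambda(P+Q).$$

Combining the three terms,

$$E[h^2\mathbf 1_G]\le3(160BR^2+3\Lambda)(P+Q)\le\frac{P+Q}{3\eta}.$$

*Step 3: summation.* The Poincaré inequality implies $\nu(|Y|>E|Y|+s)\le3e^{-s/R}$ (Bakry et al., 2014, Section 4.4). Hence $\nu(G^c)\le3/T^2$ and $|E[h\mathbf 1_{G^c}]|\le100BR^2/T$. Using $\log(1+z)\ge z-z^2$ for $z\ge-1/2$,

$$E_\nu\log(\lambda\cdot\ell)=E_\nu\log(1+\eta h\mathbf 1_G)\ge\eta\left(\tfrac23P-\tfrac43Q-100BR^2/T\right).$$

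For any positive vectors $\ell_t$, rule (8) satisfies

$$\prod_t\lambda\cdot\ell_t\le(T+1)^{N-1}\prod_tw_t\cdot\ell_t$$

(Cover and Ordentlich, 1996). Here $w_t\cdot\ell_t=1$. Summing over $t$ and taking expectations gives

$$E\sum_tP_t\le2\gamma A_T+150BR^2+\frac{3N\log(T+1)}{2\eta}.$$

The theorem follows because $P_t\ge\gamma KL(\nu_t\|q_t)$. □

**Proof of Theorem 3:** Choose a grid value $\gamma'=\gamma_k$ in $[\gamma,(1+\delta)\gamma]$. By (3), $D_\gamma/\gamma$ is nonincreasing in $\gamma$, so $F_t^{\lambda,\gamma'}(\nu_t)/\gamma'\le F_t^{\lambda,\gamma}(\nu_t)/\gamma$. Use the barycenter and the couplings for $\gamma'$ as candidates at $\gamma$. Lemma 4(a) gives

$$\frac{\min F_t^{\lambda,\gamma}}\gamma\le\frac{\min F_t^{\lambda,\gamma'}}{\gamma'}+3R^2\Big(\frac1\gamma-\frac1{\gamma'}\Big).$$

Hence $\Delta_t(\lambda,\gamma')\le\Delta_t(\lambda,\gamma)+3\delta B$. Apply Theorem 1 or 2 to copy $k$, noting that $R^2/\gamma'\le B$ and $15+3/\sqrt{\log2}<19$. That copy obeys the stated bounds without the term $\log K$.

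Finally, (9) gives $\prod_tq_t(y_t)\ge K^{-1}\prod_tq_t^k(y_t)$. All the log densities are integrable by Lemma 4(c), so the mixture loses at most $\log K$ more than copy $k$. □

**Proof of Theorem 4:** *Upper bounds.* Theorem 1 gives one of them. For the other, let $q$ and $q'$ be the barycenters for $\lambda$ and $\lambda'$. By (A.7), the optimality of $q$, (A.1) and Lemma 4(a),

$$\gamma KL(q\|q')\le F^{\lambda'}(q)-F^{\lambda'}(q')\le\sum_i(\lambda_i'-\lambda_i)\{M(p_i,q')-M(p_i,q)\}\le8R^2\|\lambda-\lambda'\|_1.$$

The weight vectors whose entries are multiples of $1/(N\lceil BT\rceil)$ approximate every $\lambda$ to within $1/(BT)$ in $\|\cdot\|_1$. There are at most $(e(BT+2))^N$ of them. Their Bayesian mixture, formed as in (9), loses at most $8+N\log(e(BT+2))\le CN\log T$.

*Step 1: an explicit family.* Fix $\beta\in[256,B/25]$ and put $r=\sqrt{\beta\gamma}\le R/5$. Let $[v]$ denote the uniform law on $\{rv,-rv\}$. For $|\theta|\le1/4$, give the forecasts $[e_1]$, $[e_2]$, $[e_1+e_2]$, $[e_1-e_2]$ the weights $\frac14,\frac14,\frac14+\theta,\frac14-\theta$. In the coordinates $z=y/r$, the barycenter is

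$$q_\theta(z)\propto e^{-\beta|z|^2}\prod_v\cosh(2\beta\,v\cdot z)^{\lambda_v}.$$

Indeed, constant functions $\chi_i$ give a solution, because $q_\theta$ is even and so the first marginals are correct. Coordinates beyond the second are independent Gaussians, so we work in the plane.

Let $V$ be the list of 16 signed sums $\sum_v\pm\lambda_vv$. Their largest squared norm is $m_\theta=\frac58+|\theta|+4\theta^2\le\frac98$. Since $e^{|s|}/2\le\cosh s\le e^{|s|}$, the unnormalized density lies between $1/2$ and $1$ times

$$\max_{a\in V}e^{\beta|a|^2-\beta|z-a|^2}.$$

Writing $n_a$ for the $N(a,I/(2\beta))$ density, we get, for each $a\in V$,

$$\tfrac1{32}\,e^{\beta(|a|^2-m_\theta)}\,n_a\le q_\theta\le2\sum_{a'\in V}n_{a'}.\tag{A.9}$$

The upper bound gives $\|Y\|_4\le32^{1/4}(1.07r+\sqrt{d\gamma})\le R$ in $\mathbb R^d$. So Assumption 1 holds.

The family is exponential: $q_\theta\propto q_0e^{\theta S}$, where

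$$S(z)=\log\cosh(2\beta(z_1+z_2))-\log\cosh(2\beta(z_1-z_2)).$$

Let $\xi=\operatorname{sign}S$ and $f(\theta)=E_\theta\xi$. With primes on $\xi$ and $S$ denoting an independent copy,

$$f'(\theta)=\tfrac12E_\theta(\xi-\xi')(S-S')\ge0.$$

Suppose that $|\theta|\le1/\beta$. The points $a^\pm=(\frac34,\pm\frac14+2\theta)$ belong to $V$ and satisfy $|a^\pm|^2\ge m_\theta-2/\beta$. By (A.9), the disc of radius $\beta^{-1/2}$ around each has probability at least $\kappa=(1-e^{-1})/(32e^2)$. On these discs $z_1>\pm z_2\ge1/8$, so $\pm S\ge\beta/2-\log2\ge\beta/4$. Therefore

$$f'(\theta)\ge\kappa^2\beta\qquad\text{for }|\theta|\le1/\beta.\tag{A.10}$$

*Step 2: the environment.* Take positive integers $J\ge\beta^2$, $m$ and $n$ with $J2^m+2\le N$ and $mn\le T$. Two forecasters report $[e_1]$ and $[e_2]$, and each has true weight $1/4$. Another $J2^m$ are indexed by $(j,\omega)$, with $j\le J$ and $\omega\in\{\pm1\}^m$. Draw $U_1,\dots,U_J$ independently and uniformly from $\{\pm1\}^m$, and give forecaster $(j,U_j)$ true weight $1/(2J)$. All other weights are zero.

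There are $m$ phases of $n$ periods each. In period $t$ of phase $l$, draw independent uniform signs $\varepsilon_{jt}$, and let forecaster $(j,\omega)$ report $[e_1+\varepsilon_{jt}\omega_le_2]$. Surplus forecasters, and all forecasters in surplus periods, report the point mass at zero. During phase $l$ the truth is $q_{\theta_t}$, where

$$\theta_t=\frac1{4J}\sum_j\varepsilon_{jt}U_{jl}.$$

The reports depend only on $\varepsilon$. Given $\varepsilon$, the product of a method's forecasts is a joint density for the outcomes, and the average divergence from the truth is minimized by the mixture over $U$. The average loss is therefore at least the mutual information between $U$ and $(\varepsilon,y_1,\dots,y_T)$. Since the $Jm$ bits of $U$ are independent, this is at least the sum of the mutual informations of the individual bits with the data.

Given $U$, the $n$ signs $\varepsilon_{jt}\xi(y_t/r)$ of phase $l$ are i.i.d. with mean $\alpha U_{jl}$, where

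$$\alpha=\tfrac12E\left[f\big(\theta'+\tfrac1{4J}\big)-f\big(\theta'-\tfrac1{4J}\big)\right]$$

and $4J\theta'$ is a sum of $J-1$ independent uniform signs. By Chebyshev's inequality, $|\theta'|\le1/(2\beta)$ with probability at least $3/4$. Monotonicity of $f$ and (A.10) then give $\alpha\ge3\kappa^2\beta/(16J)$.

A uniform bit that selects between laws $P_+$ and $P_-$ has mutual information at least $d_H^2(P_+,P_-)/4$ with the observation. This follows from $KL\ge d_H^2$ and the triangle inequality. Here that quantity equals $\frac12\{1-(1-\alpha^2)^{n/2}\}$. Hence

$$L_T^*\ge cJm\min\{1,\;n\beta^2/J^2\}.$$

*Step 3: the parameters.* Suppose that $n\ge B^2$ and $256^2\le J\le B\sqrt n$. Then $\beta=\min\{B/25,\sqrt J\}$ is admissible and $n\beta^2/J^2\ge1/625$. So $L_T^*\ge cJm$.

For the first lower bound, take $m=1$, $n=T$ and $J=\lfloor\min\{N/3,B\sqrt T\}\rfloor$. This is admissible when $N\ge3\cdot256^2$. For smaller $N$ a constant lower bound suffices. It follows from the Hellinger bound above, using one period, point forecasts at $\pm Re_1/5$, and full weight on one of the two chosen at random.

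For the second lower bound, take $m=\lfloor\frac12\log N\rfloor$, $n=\lfloor T/m\rfloor\ge B^2$ and $J=\lfloor B\sqrt n\rfloor$. Then $J\le n\le\sqrt N$. Since $N\ge B^4$, we have $J2^m+2\le N^{0.85}+2\le N$. Finally, $Jm\ge cB\sqrt{T\log N}$. □

**Proof of Proposition 2:** Consider inputs $N(\mu_i,\sigma_i^2)$, and let $\bar\mu$ and $\bar\sigma$ be the $\lambda$-averages of the $\mu_i$ and $\sigma_i$. A Gaussian coupling of the $i$th input with $N(\bar\mu,s^2)$ has the form (4) when its covariance is

$$c_i=\sqrt{\sigma_i^2s^2+\gamma^2/16}-\gamma/4.$$

Condition (5) reduces to $s^2=\sum_i\lambda_ic_i+\gamma/2$, which has a positive root by continuity. So the barycenter is $N(\bar\mu,s^2)$, as in Janati et al. (2020). Since $\sigma_is-\gamma/4\le c_i\le\sigma_is$,

$$\bar\sigma\le s\le\bar\sigma+\gamma/(2\bar\sigma).\tag{A.11}$$

Take a graph on $N$ vertices with adjacency matrix $A$, and identify vertices with forecasters. Set $\sigma=N^6$ and $\delta=N^{-3}$. All outcomes are zero, and all forecasts are $N(0,\sigma^2)$ except as follows.

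- For each vertex $i$, there are $2(1+\deg i)$ periods in which forecaster $i$ has mean $\delta\sigma$.
- For each edge $ij$, there are two periods in which $(\sigma_i,\sigma_j)=\sigma(1\pm\delta,1\mp\delta)$.

This makes $T\le3N^2$. By (A.11), uniformly in $\lambda$ and $\gamma\in(0,1]$, the negative log likelihood is

$$T\log(\sigma\sqrt{2\pi})+\delta^2\Big[\sum_i(1+\deg i)\lambda_i^2-\sum_{\text{edges }ij}(\lambda_i-\lambda_j)^2\Big]+O(N^{-10}).$$

The bracket equals $\lambda^\top(I+A)\lambda$. Its minimum over $\mathcal S$ is the reciprocal of the independence number of the graph (Motzkin and Straus, 1965). Distinct independence numbers change the second term by at least $N^{-8}$. For large $N$, an approximation to within $N^{-9}$ therefore determines the independence number, which is NP-hard to compute. □

## References

Bakry, D., I. Gentil, and M. Ledoux (2014): *Analysis and Geometry of Markov Diffusion Operators*, Springer.

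Bärmann, A., S. Pokutta, and O. Schneider (2017): "Emulating the expert: Inverse optimization through online learning," *International Conference on Machine Learning*.

Benamou, J.-D., G. Carlier, M. Cuturi, L. Nenna, and G. Peyré (2015): "Iterative Bregman projections for regularized transportation problems," *SIAM Journal on Scientific Computing*, 37, A1111–A1138.

Berrisch, J. and F. Ziel (2023): "CRPS learning," *Journal of Econometrics*, 237, 105221.

Bonneel, N., G. Peyré, and M. Cuturi (2016): "Wasserstein barycentric coordinates: Histogram regression using optimal transport," *ACM Transactions on Graphics*, 35, 71.

Bousquet, O., D. Kane, and S. Moran (2019): "The optimal approximation factor in density estimation," *Conference on Learning Theory*.

Brascamp, H. J. and E. H. Lieb (1976): "On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *Journal of Functional Analysis*, 22, 366–389.

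Cesa-Bianchi, N., Y. Mansour, and G. Stoltz (2007): "Improved second-order bounds for prediction with expert advice," *Machine Learning*, 66, 321–352.

Chernov, A. and V. Vovk (2009): "Prediction with expert evaluators' advice," *Algorithmic Learning Theory*.

Chewi, S. and A.-A. Pooladian (2023): "An entropic generalization of Caffarelli's contraction theorem via covariance inequalities," *Comptes Rendus Mathématique*, 361, 1471–1482.

Chizat, L. (2023): "Doubly regularized entropic Wasserstein barycenters," arXiv:2303.11844.

Cover, T. M. (1991): "Universal portfolios," *Mathematical Finance*, 1, 1–29.

Cover, T. M. and E. Ordentlich (1996): "Universal portfolios with side information," *IEEE Transactions on Information Theory*, 42, 348–363.

Cumings-Menon, R. and M. Shin (2020): "Probability forecast combination via entropy regularized Wasserstein distance," Federal Reserve Bank of Philadelphia Working Paper 20-31.

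Geweke, J. and G. Amisano (2011): "Optimal prediction pools," *Journal of Econometrics*, 164, 130–141.

Janati, H., M. Cuturi, and A. Gramfort (2020): "Debiased Sinkhorn barycenters," *International Conference on Machine Learning*.

Kakade, S., A. T. Kalai, V. Kanade, and O. Shamir (2011): "Efficient learning of generalized linear and single index models with isotonic regression," *Advances in Neural Information Processing Systems*.

Mallery, B., J. M. Murphy, and S. Aeron (2025): "Synthesis and analysis of data as probability measures with entropy-regularized optimal transport," *Artificial Intelligence and Statistics*, arXiv:2501.07446.

Motzkin, T. S. and E. G. Straus (1965): "Maxima for graphs and a new proof of a theorem of Turán," *Canadian Journal of Mathematics*, 17, 533–540.

Neyman, E. and T. Roughgarden (2023): "No-regret learning with unbounded losses: The case of logarithmic pooling," *Advances in Neural Information Processing Systems*.

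Nutz, M. (2021): *Introduction to Entropic Optimal Transport*, lecture notes, Columbia University.

Talagrand, M. (1996): "Transportation cost for Gaussian and other product measures," *Geometric and Functional Analysis*, 6, 587–600.

Werenski, M., R. Jiang, A. Tasissa, S. Aeron, and J. M. Murphy (2022): "Measure estimation in the barycentric coding model," *International Conference on Machine Learning*, arXiv:2201.12195.
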